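\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\MMV}{\mathrm{MMV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Monotone mean-variance portfolio selection with a random interest rate in a regime-switching diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
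\maketitle

\begin{abstract}
We solve the monotone mean-variance problem with a random interest rate, in an incomplete regime-switching market with bounded random coefficients, continuous prices and no portfolio constraints. The marginal value of the underlying shortfall problem is an upper envelope of affine functions given by Riccati equations, and an optimal portfolio is an iterated limit of the corresponding linear feedbacks. It follows that one measure on the real line determines both the classical and the monotone mean-variance values, and decides when they agree. If the coefficients depend only on the state of an irreducible chain, the market price of risk is non-zero and the interest rate is not constant, we obtain the optimal feedback and show that the two problems never have the same value or the same solution.
\end{abstract}

\section{Introduction}

Our purpose is to solve the monotone mean-variance portfolio problem when the interest rate is random and its risk need not be hedgeable. We assume bounded coefficients, continuous prices and no portfolio constraints. The starting point is \citet[Section 6]{donnelly}, where a quadratic loss is minimized under a regime-dependent interest rate by seeking an adjoint process which is affine in wealth. The wealth level at which that adjoint vanishes jumps with the regime. Wealth can therefore find itself above this level, and the optimal portfolio then sets out to lose money.

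The monotone mean-variance preferences of \citet{mmrt} remove this defect. When prices are continuous and the interest rate is deterministic, they lead to the classical portfolio; see \citet{tz19}, \citet{strubli}, \citet{cerny} and \citet{hsx}. The last of these papers ends by asking how to solve the problem for a random interest rate, even without constraints. The obstacle, discussed in \citet{shixu}, is the loss of the homogeneity which reduces the problem to a Riccati equation. Complete markets are treated in \citet{bg}, and a short-rate model is studied through an Isaacs equation in \citet{tz14}. We know of no earlier continuous-time solution in which the zero-coupon bond cannot be replicated. In that case the problem becomes one of shortfall hedging in an incomplete market, in the sense of \citet{fl}.

We show that the affine adjoint survives in a weaker form. The marginal value of the shortfall problem is the \emph{supremum} of the affine adjoints of randomly weighted quadratic problems. This gives a formula for the value, a monotone iteration for the portfolio and an exact criterion for agreement with the classical problem. The formula is variational rather than closed, and we show that in general it cannot be reduced to finitely many weights.

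Section \ref{SECmodel} describes the market and Section \ref{SECproblem} the control problem. The envelope theorem and the iteration are in Section \ref{SECenvelope}. Section \ref{SECmv} solves the monotone problem and compares it with the classical one. In Section \ref{SECapp} we specialize to coefficients which depend only on the regime. There we find the optimal feedback, allow cone constraints and give sharp asymptotics.

\section{The regime-switching market model} \label{SECmodel}

Fix $T \in (0,\infty)$. Let $W$ be an $N$-dimensional Brownian motion and let $\alpha$ be an independent Markov chain on $I=\{1,\ldots,D\}$, with generator $(g_{ij})$ and initial state $i_0$. They generate the augmented filtration $\{\cF_t\}$. For $j \neq i$, let $M_{ij}$ be the compensated number of jumps from $i$ to $j$, and write $\eta \bullet \mathrm{d}M := \sum_i\sum_{j \neq i} \eta_{ij} \ud M_{ij}$. Every square-integrable martingale is a constant plus stochastic integrals against $W$ and the $M_{ij}$. The purely Brownian model is the case $D=1$.

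We write $\E_\tau$ for conditional expectation given $\cF_\tau$, and $\|\cdot\|$ for the norm of $L^2 := L^2(\cF_T)$. Positive constants $C$ and $c_0$ may change from line to line. Left limits are understood in integrands.

The interest rate $r$ and the market price of risk $\theta$ are bounded previsible processes, with values in $\RR$ and $\RR^N$. The bank account is $B(t) := \exp \int_0^t r \ud s$. The tradable risks are described by a previsible orthogonal projection $\Pi(t)$ of $\RR^N$ with $\Pi\theta=\theta$. A \emph{portfolio} $u \in \cA$ is a previsible process with $\Pi u = u$ and $\E\int_0^T |u|^2 \ud t<\infty$. Its \emph{wealth process} solves
\begin{equation} \label{wealth}
\mathrm{d}X = (rX + u^\top\theta)\ud t + u^\top \ud W, \qquad X(0)=x.
\end{equation}
For stocks with volatility matrix $\sigma$, the projection $\Pi$ is onto the range of $\sigma^\top$, and $u = \sigma^\top\pi$ where $\pi$ lists the amounts invested.

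Regarding \eqref{wealth} as a linear backward equation gives the standard estimate
\begin{equation} \label{apriori}
\E_\tau \Big( \sup_{\tau \le t \le T} X(t)^2 + \int_\tau^T |u|^2 \ud t \Big) \le C\, \E_\tau X(T)^2
\end{equation}
for all stopping times $\tau \le T$. Hence the terminal values of the wealth processes with $x=0$ form a closed subspace $\cG$ of $L^2$, which is isomorphic to $\cA$.

\section{The control problem} \label{SECproblem}

Fix an initial wealth $x_0>0$ and a risk aversion $\gamma>0$. The classical and the monotone mean-variance values are
\[
\MV := \sup_{u \in \cA} \Big\{ \E X(T) - \frac{\gamma}{2}\mathrm{var}\,X(T) \Big\},
\qquad
\MMV := \sup_{u \in \cA}\ \sup_{Y \in L^2,\ Y \le X(T)} \Big\{ \E Y - \frac{\gamma}{2}\mathrm{var}\,Y \Big\},
\]
where $X(0)=x_0$. The inner supremum is the functional of \citet{mmrt}; see also \citet{cerny}. We have $\E Y - \frac{\gamma}{2}\mathrm{var}\,Y = \max_{c} \{ c - \frac{1}{2\gamma} - \frac{\gamma}{2}\E(c-Y)^2\}$, and for given $c$ the best $Y$ is $\min(X(T),c)$. Thus, as in \citet{cmmr},
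\begin{equation} \label{reduction}
\MMV = \sup_{c \in \RR} \Big\{ c - \frac{1}{2\gamma} - \frac{\gamma}{2} \inf_{u \in \cA} \E \big( (c-X(T))^+ \big)^2 \Big\}.
\end{equation}

We treat the inner problem for any bounded $\cF_T$-measurable target $d$. The shortfalls $d-X(T)$ attainable from $x$ form the set $\cS(x) := d - xB(T) + \cG$. For $\eps \in [0,1]$ define
\[
\ell_\eps(s) := (s^+)^2 + \eps (s^-)^2, \qquad f_\eps(s) := \tfrac12 \ell_\eps'(s) = \max(s,\eps s), \qquad v_\eps(x) := \inf_{S \in \cS(x)} \E\, \ell_\eps(S).
\]
The \emph{shortfall problem} has the value $v := v_0$, and the quadratic loss minimization problem has the value $v_1$.

We call $p$ an \emph{adjoint process} if it is a square-integrable solution of the adjoint equation which also satisfies the maximum condition:
\begin{equation} \label{adjoint}
\mathrm{d}p = -rp \ud t + q^\top \ud W + \eta \bullet \mathrm{d}M, \qquad \theta p + \Pi q = 0.
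\end{equation}
For $Y \in L^2$, the process $p(t) = \E_t(YB(T))/B(t)$ solves the first equation. Integration by parts shows that $pX - \int u^\top(\theta p + q) \ud t$ is a martingale for each wealth process $X$. Therefore $Y$ is the terminal value of an adjoint process if and only if $Y \in \cG^\perp$, and then $pX$ is a martingale for each wealth process $X$.

\begin{lem} \label{LEMbasic}
\begin{enumerate}
\item[(a)] $S \in \cS(x)$ attains $v_\eps(x)$ if and only if $f_\eps(S) \in \cG^\perp$. For $\eps>0$ there is exactly one minimizer $S^\eps$.
\item[(b)] For $\eps=0$ there is a minimizer $S$ with $S^- \le C(1+x^+)$, and all minimizers have the same positive part. The function $v$ is convex and differentiable, with
\[
P(x) := -\tfrac12 v'(x) = \E (B(T)S^+).
\]
\item[(c)] As $\eps \downarrow 0$, $S^\eps$ converges in $L^2$ to the minimizer $\hat S$ for $v(x)$ of least norm, and $\E\,\ell_0(S^\eps) \le v(x) + \eps\|\hat S\|^2$.
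\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is the first-order condition for a differentiable convex functional, which is strongly convex when $\eps>0$.

For (b), modify any portfolio by holding only cash once wealth reaches $\max(x, e^{T\|r\|_\infty}\|d\|_\infty)$. This does not increase $S^+$, and it ensures $S^- \le C(1+x^+)$. So there is a minimizing sequence which obeys this bound and is bounded in $L^2$. Any weak limit point is a minimizer. Uniqueness of $S^+$ follows from (a) and the inequality $\ell_0(s') \ge \ell_0(s) + 2s^+(s'-s) + (s'^+ - s^+)^2$. The convex function $v$ satisfies
\[
v(x+h) \le \E\,\ell_0(S-hB(T)) \le v(x) - 2h\E(B(T)S^+) + Ch^2,
\]
which gives its derivative.

For (c), note that $\ell_\eps(s) = (1-\eps)\ell_0(s) + \eps s^2$. Comparing $S^\eps$ with $\hat S$ gives the stated bound and $\|S^\eps\| \le \|\hat S\|$. Every weak limit point of $S^\eps$ is thus equal to $\hat S$, and the norm bound makes the convergence strong.
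\end{proof}

\section{The adjoint as an envelope} \label{SECenvelope}

For $\eps \in (0,1]$, let $\cW_\eps$ be the set of $\cF_T$-measurable \emph{weights} $\xi$ with $\eps \le \xi \le 1$, and let $\cW$ be the union of these sets. To a weight $\xi$ we attach the backward equations
\begin{equation} \label{riccati}
\left\{
\begin{aligned}
\mathrm{d}\phi &= (|k|^2 - 2r)\phi \ud t + \Lambda^\top \ud W + \eta^\phi \bullet \mathrm{d}M, & \phi(T) &= \xi, \\
\mathrm{d}\psi &= \big( k^\top(\theta\psi + \Gamma) - r\psi \big) \ud t + \Gamma^\top \ud W + \eta^\psi \bullet \mathrm{d}M, \quad & \psi(T) &= \xi d,
\end{aligned}
\right.
\end{equation}
where $k := \theta + \Pi\Lambda/\phi$. These are the Riccati and linear equations of quadratic hedging, as in \citet{kt} and \citet{lim}.

The next lemma is essentially known. The positivity in it goes back to \citet{ds}, and the moment bound is a reverse H\"older inequality of the kind in \citet{kazamaki}. We include a proof because we need uniformity in the weight.

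\begin{lem} \label{LEMquad}
Let $\xi \in \cW_\eps$. Then \eqref{riccati} has a unique solution $(\phi^\xi,\psi^\xi)$ with $\phi^\xi>0$ and with $\phi^\xi$, $1/\phi^\xi$ and $\psi^\xi$ bounded. Moreover:
\begin{enumerate}
\item[(a)] The wealth process $R^\xi$ which starts at $1$ and minimizes $\E(\xi X(T)^2)$ is strictly positive and has the portfolio $-kR^\xi$. It satisfies
\begin{equation} \label{pairing}
\E \big( \xi R^\xi(T) S \big) = \psi^\xi(0) - \phi^\xi(0)x, \quad \forall S \in \cS(x), \qquad \phi^\xi(0) = \E \big( \xi R^\xi(T)^2 \big).
\end{equation}
\item[(b)] There are $\delta>0$ and $C$, depending on $\eps$ but not on $\xi$, with $\E \big( R^\xi(T)^{-\delta} + R^\xi(T)^{2+\delta} \big) \le C$.
\item[(c)] The minimizer $X$ of $\E(\xi(d-X(T))^2)$ has the adjoint process $\psi^\xi - \phi^\xi X$ and is generated by the feedback
\begin{equation} \label{feedback}
u^\xi = (\theta\psi^\xi + \Pi\Gamma)/\phi^\xi - kX.
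\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We drop the superscript and let the constants depend on $\eps$. The minimizer $R$ exists and is unique by projection, and $\xi R(T) \in \cG^\perp$. Let $Z$ be the adjoint process with this terminal value. For each stopping time $\tau \le T$,
\[
Z(\tau)R(\tau) = \E_\tau (\xi R(T)^2), \qquad |Z(\tau)| \le C\,\E_\tau |\xi R(T)| \le C \big( \E_\tau(\xi R(T)^2) \big)^{1/2}.
\]
Together with \eqref{apriori}, this gives
\begin{equation} \label{Rbounds}
c_0 R(\tau)^2 \le Z(\tau)R(\tau) \le C R(\tau)^2, \qquad \E_\tau \sup_{t \ge \tau} R(t)^2 \le C R(\tau)^2.
\end{equation}
So $R$ stays at zero if it gets there. Being continuous, it is non-negative. It follows that $\E_\tau R(T) \ge c_0 R(\tau)$.

Fix $K>1$. Put $\tau_0 := 0$ and let $\tau_{n+1}$ be the first time in $[\tau_n,T]$ at which $R/R(\tau_n)$ leaves $(1/K,K)$, or $\infty$ if there is none. We work on $\{\tau_n \le T\}$. By the second bound in \eqref{Rbounds}, used at $\tau_{n+1}$ for the lower exit and at $\tau_n$ for the upper exit, each exit contributes at most $CR(\tau_n)/K$ to $\E_{\tau_n}R(T)$. For $K$ large enough we therefore have
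\[
\E_{\tau_n} \big( R(T) \one_{\{\tau_{n+1}=\infty\}} \big) \ge c_0 R(\tau_n).
\]
On $\{\tau_{n+1}=\infty\}$ the ratio $R(T)/R(\tau_n)$ lies in $(1/K,K)$. So this event has conditional probability at least $c_0$, both under $\PP$ and under the measure with density proportional to $\xi R(T)^2$. The first index $n^*$ with $\tau_{n^*}=\infty$ thus has geometric tails under both measures. Since $K^{-n^*} \le R \le K^{n^*}$, we obtain $R>0$ and (b).

Write the portfolio of $R$ as $-kR$ and set
\[
\phi := Z/R, \qquad \psi(t) := \E_t(Z(T)d)/R(t).
\]
By \eqref{Rbounds}, $\phi$, $1/\phi$ and $\psi$ are bounded. It\^o's formula and \eqref{adjoint} give the first equation of \eqref{riccati}, with $\Pi\Lambda = \phi(k-\theta)$. The second equation says that $\psi R$ is a local martingale. As $ZX$ is a martingale for each wealth process $X$, \eqref{pairing} holds.

Let $X$ be the minimizer in (c), and let $p$ be the adjoint process with $p(T) = \xi(d-X(T))$. Then
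\[
p(t)R(t) = \E_t \big( Z(T)(d-X(T)) \big) = \psi(t)R(t) - Z(t)X(t),
\]
so $p = \psi - \phi X$. Substituting $q = \Gamma - X\Lambda - \phi u$ into the maximum condition gives \eqref{feedback}.

For uniqueness, let $(\tilde\phi,\tilde\psi)$ be another solution. For each wealth process, $\tilde\phi X^2 - \int \tilde\phi|u+\tilde kX|^2 \ud t$ is a local martingale. Let $\tilde R$ start at $1$ and use the feedback $-\tilde k\tilde R$. Then $\tilde\phi\tilde R^2$ is a supermartingale, so \eqref{apriori}, applied to stopped portfolios, shows that the portfolio of $\tilde R$ is in $\cA$. Hence $\tilde R$ minimizes $\E(\xi X(T)^2)$, and $\tilde R = R$. Now $\tilde\phi R^2$ and $\tilde\psi R$ are martingales, which identifies $\tilde\phi$ and $\tilde\psi$.
\end{proof}

We now come to the main result. Write $S^1_x$ for the optimal shortfall of the quadratic problem with initial wealth $x$.

\begin{thm}[Envelope theorem] \label{THMenv}
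In the model of Section \ref{SECmodel}, let $d$ be bounded.
\begin{enumerate}
\item[(a)] For every $x \in \RR$,
\begin{equation} \label{envelope}
P(x) = \sup_{\xi \in \cW} \big\{ \psi^\xi(0) - \phi^\xi(0)x \big\}.
\end{equation}
\item[(b)] The distributional derivative $\mu := P''$ is a finite positive measure with a finite second moment, and
\begin{equation} \label{spectral}
v(x) = \int \big( (z-x)^+ \big)^2 \mu(\mathrm{d}z), \qquad v_1(x) = \int (z-x)^2 \mu(\mathrm{d}z), \qquad \forall x \in \RR.
\end{equation}
\item[(c)] The mass of $\mu$ is $\phi^1(0)$ and its first moment is $\psi^1(0)$. The upper end of its support is the least capital from which $d$ can be superhedged. The lower end is
\[
\underline z := \essinf S^1_0/R^1(T) \in [-\infty,\infty).
\]
It is a point mass if and only if $d$ can be replicated.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\lambda(\xi) := \psi^\xi(0) - \phi^\xi(0)x$. Let $p$ be any adjoint process and $S$ any element of $\cS(x)$. Since $pR^\xi$ is a martingale, \eqref{pairing} gives
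\begin{equation} \label{key}
p(0) - \lambda(\xi) = \E \big( R^\xi(T) (p(T) - \xi S) \big).
\end{equation}
Take $S = \hat S$ and $p(T) = \hat S^+$, so that $p(0)=P(x)$ by Lemma \ref{LEMbasic}. We have $\hat S^+ \ge \xi\hat S$ and $R^\xi>0$, and therefore $P(x) \ge \lambda(\xi)$. For the weight $\xi = \one_{\{\hat S>0\}} + \eps\one_{\{\hat S \le 0\}}$, the right-hand side of \eqref{key} is
\[
\eps\, \E \big( R^\xi(T)\hat S^- \big) \le \sqrt{\eps\,\phi^\xi(0)}\, \|\hat S\| \le \sqrt{\eps\,\phi^1(0)}\, \|\hat S\|.
\]
Letting $\eps \downarrow 0$ proves (a).

By (a), $P$ is convex, with slopes in $[-\phi^1(0),0]$. Both $P$ and $v$ vanish for large $x$. Hence $\mu$ is a positive measure of mass at most $\phi^1(0)$, $P(x) = \int (z-x)^+\mu(\mathrm{d}z)$, and the first formula of \eqref{spectral} holds.

The variable $S^1_0 - xR^1(T)$ lies in $\cS(x) \cap \cG^\perp$, so it equals $S^1_x$. Consequently
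\[
v_1(x) = \phi^1(0)x^2 - 2\psi^1(0)x + v_1(0).
\]
We claim that $\Delta := v_1 - v$ tends to zero at $-\infty$. For $x \le 0$, choose a minimizer $S$ for $v(x)$ with $S^- \le C$. By Pythagoras' theorem,
\[
0 \le \Delta(x) = \|S^-\|^2 - \|S - S^1_x\|^2.
\]
So $S - S^1_x$ is bounded in $L^2$. Since $R^1(T)>0$, it follows that $S \to \infty$ in probability as $x \to -\infty$. Bounded convergence gives $\|S^-\| \to 0$, which proves the claim.

Now $\frac12\Delta''(x) = \phi^1(0) - \mu(\RR) + \mu((-\infty,x]) \ge 0$ for almost every $x$. A convex function which tends to zero at $-\infty$ is the twofold integral of its second derivative from $-\infty$. As $\Delta$ is finite, we must have $\mu(\RR) = \phi^1(0)$, and
\begin{equation} \label{Delta}
\Delta(x) = \int \big( (x-z)^+ \big)^2 \mu(\mathrm{d}z).
\end{equation}
This proves (b) and identifies the moments.

The target can be superhedged from $x$ exactly when $v(x)=0$, and replicated exactly when $v_1(x)=0$. Finally, $\Delta(x) \ge \|(S^1_x)^-\|^2$, while $S^1_x \ge 0$ implies $\Delta(x)=0$ by Lemma \ref{LEMbasic}(a). So $\Delta(x)=0$ exactly when $x \le \underline z$. Part (c) now follows from \eqref{spectral} and \eqref{Delta}.
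\end{proof}

The identity \eqref{key} also produces the portfolio. We solve the quadratic problem, give a small weight to the scenarios in which the target was reached, and solve again.

\begin{thm}[Construction of the optimal portfolio] \label{THMiter}
Fix $x \in \RR$ and $\eps \in (0,1)$. Start from $\xi_0 := 1$. Given $\xi_n$, let $S_n$ be the shortfall produced from $x$ by the feedback \eqref{feedback} with weight $\xi_n$, and set
\[
\xi_{n+1} := \one_{\{S_n>0\}} + \eps\one_{\{S_n \le 0\}}, \qquad e_n := (\xi_{n+1}-\xi_n)S_n.
\]
Then $\psi^{\xi_n}(0) - \phi^{\xi_n}(0)x$ is non-decreasing in $n$, and $\|S_n - S^\eps\| \le \|e_n\|/\eps \to 0$. The limit
\begin{equation} \label{uhat}
\hat u^x := \lim_{\eps \downarrow 0} \lim_{n \to \infty} u^{\xi_n}
\end{equation}
exists in $L^2(\mathrm{d}t \otimes \mathrm{d}\PP)$ and is optimal for the shortfall problem.
\end{thm}

\begin{proof}
Write $\lambda_n := \lambda(\xi_n)$. This is the initial value of the adjoint process which ends at $\xi_nS_n$. Let $\lambda^*$ be the initial value of the adjoint process which ends at $f_\eps(S^\eps)$. Note that $0 \le e_n = f_\eps(S_n) - \xi_nS_n \le |S_n|$, and that $\eps\|S_n\|^2 \le v_1(x)$.

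Apply \eqref{key} with $\xi = \xi_{n+1}$, $S=S_n$ and $p(T) = \xi_nS_n$ to get
\begin{equation} \label{increase}
\lambda_{n+1} - \lambda_n = \E \big( R^{\xi_{n+1}}(T) e_n \big) \ge 0.
\end{equation}
Choose $\zeta_n \in \cW_\eps$ with $f_\eps(S^\eps) - f_\eps(S_n) = \zeta_n(S^\eps - S_n)$. As $\zeta_nR^{\zeta_n}(T)$ is orthogonal to $S^\eps - S_n \in \cG$,
\begin{equation} \label{distance}
\lambda^* - \lambda_n = \E \big( R^{\zeta_n}(T) (f_\eps(S^\eps) - \xi_nS_n) \big) = \E \big( R^{\zeta_n}(T) e_n \big) \ge 0.
\end{equation}
So the increments \eqref{increase} tend to zero. The negative moment in Lemma \ref{LEMquad}(b) then implies that $e_n \to 0$ in probability. Being bounded in $L^2$, $e_n$ tends to zero in $L^s$ for every $s<2$. The positive moment in Lemma \ref{LEMquad}(b) and \eqref{distance} now give $\lambda_n \to \lambda^*$.

Put $e_n' := f_\eps(S^\eps) - \xi_nS^\eps$, so that $0 \le e_n' \le |S^\eps|$. By \eqref{key}, $\E(R^{\xi_n}(T)e_n') = \lambda^* - \lambda_n \to 0$. Hence $e_n' \to 0$ in probability, and in $L^2$ by dominated convergence. The orthogonality of $f_\eps(S^\eps) - \xi_nS_n$ and $S_n - S^\eps$ can be written in two ways:
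\[
\E \big( \xi_n(S_n-S^\eps)^2 \big) = \E \big( e_n'(S_n-S^\eps) \big), \qquad \E \big( \zeta_n(S_n-S^\eps)^2 \big) = \E \big( e_n(S_n-S^\eps) \big).
\]
The first gives $S_n \to S^\eps$ in $L^2$. Then $e_n^2 \le S_n^2$ is uniformly integrable, so $\|e_n\| \to 0$. The second gives the stated error bound. The last assertion follows from Lemma \ref{LEMbasic}(c) and \eqref{apriori}.
\end{proof}

\begin{rmk}
The loss $\ell_\eps$ is the asymmetric square of \citet{np}, and the iteration is Newton's method for it. Viewing a Newton step as a maximization is the quasilinearization idea of \citet{bk}. Here the quantity which increases is the initial adjoint value. It does so because $R^\xi>0$, which is a consequence of the continuity of prices.
\end{rmk}

\begin{rmk}
Weighted quadratic problems give the second derivative of the value function in \citet{ks}. Theorem \ref{THMenv} gives the sign of the third. The argument is not tied to shortfall. Take a marginal utility which is convex, with slopes in $[-1,-\eps]$. As in \eqref{key}, each of its random affine minorants yields an affine minorant of the marginal value, and the tangent at the optimal terminal wealth yields equality. So the marginal value is convex. This is one instance of the inheritance of higher-order properties discussed by \citet{msz}.
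\end{rmk}

\section{Connection to mean-variance optimization} \label{SECmv}

From now on $d=1$, so the target is a zero-coupon bond. Let $m_0$, $m_1$ and $m_2$ be the moments of $\mu$ of orders $0$, $1$ and $2$. Note that $m_1 = \E R^1(T)>0$.

\begin{thm} \label{THMmmv}
In the model of Section \ref{SECmodel}, let $x_0>0$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] The equation $\gamma\int z(cz-x_0)^+\mu(\mathrm{d}z) = 1$ has a unique positive root $\hat c$, and
\begin{equation} \label{mmvvalue}
\MMV = \hat c - \frac{1}{2\gamma} - \frac{\gamma}{2} \int \big( (\hat cz - x_0)^+ \big)^2 \mu(\mathrm{d}z).
\end{equation}
A portfolio $u$ is optimal if and only if $u/\hat c$ is optimal for $v(x_0/\hat c)$. In particular $\hat c\,\hat u^{x_0/\hat c}$, given by \eqref{uhat}, is optimal.
\item[(b)] $\MMV=\MV$ if and only if
\begin{equation} \label{criterion}
\underline z>0 \quad \text{and} \quad \gamma x_0 (m_2 - \underline z\, m_1) \le \underline z.
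\end{equation}
The two values agree for every $\gamma>0$ if and only if the bond can be replicated.
\end{enumerate}
\end{thm}

\begin{proof}
Holding cash meets every target below some positive constant, so only $c>0$ matters in \eqref{reduction}. For such $c$, the infimum there is
\[
c^2v(x_0/c) = \int \big((cz-x_0)^+\big)^2\mu(\mathrm{d}z).
\]
The function $c \mapsto \int z(cz-x_0)^+\mu(\mathrm{d}z)$ is continuous, vanishes for small $c$, and is strictly increasing where it is positive. It is unbounded because $m_1>0$. So the supremum in \eqref{reduction} is attained at $\hat c$ and only there. For a fixed portfolio the supremum over $c$ is also attained, and (a) follows.

The classical value is obtained by removing the positive part, and the maximizer is then
\[
c_1 := (1/\gamma + x_0m_1)/m_2>0.
\]
The two functions of $c$ differ by $\frac{\gamma}{2}c^2\Delta(x_0/c)$. Hence
\begin{equation} \label{gapbounds}
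\frac{\gamma}{2} c_1^2\, \Delta(x_0/c_1) \le \MMV - \MV \le \frac{\gamma}{2} \hat c^2\, \Delta(x_0/\hat c).
\end{equation}
If $x_0/c_1>\underline z$, the lower bound is positive. Otherwise $c_1$ solves the equation in (a), so $\hat c=c_1$ and the upper bound is zero. The condition $x_0/c_1 \le \underline z$ is \eqref{criterion}. It holds for all $\gamma$ exactly when $\underline z>0$ and $\int z(z-\underline z)\mu(\mathrm{d}z)=0$, that is, when $\mu$ is a point mass.
\end{proof}

\begin{rmk}
The classical value depends on $\mu$ only through $m_0$, $m_1$ and $m_2$. For a deterministic interest rate $\mu$ is a point mass, and we recover the known equality of the two problems. If there is no stock, then $\mu(\mathrm{d}z) = \E(B(T)^2\one_{\{1/B(T) \in \mathrm{d}z\}})$. Theorem \ref{THMenv} says that dynamic trading preserves this form of the problem and changes only the measure.
\end{rmk}

\section{Application: regime-dependent interest rate} \label{SECapp}

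We now take a market of the type in \citet{zhouyin} and \citet{donnelly}. Throughout this section we assume that:
\begin{itemize}
\item $\Pi$ is the identity and the chain is irreducible;
\item $r(t) = r_{\alpha(t-)}$ and $\theta(t) = \theta_{\alpha(t-)}$ for constants $r_i$ and $\theta_i$;
\item $\theta_i \neq 0$ for every $i$, and the $r_i$ are not all equal.
\end{itemize}
Write $V(t,x,i)$, $P(t,x,i)$ and $\mu_{t,i}$ for $v(x)$, $P(x)$ and $\mu$ when the problem starts at time $t$ in regime $i$.

For $\xi=1$, the equations \eqref{riccati} have $\Lambda=\Gamma=0$ and reduce to linear ordinary differential equations. The optimal quadratic feedback is $\theta_i(H(t,i)-x)$, where
\[
H(t,i) := \frac{\E \big( \exp \int_t^T (r-|\theta|^2) \ud s \mid \alpha(t)=i \big)}{\E \big( \exp \int_t^T (2r-|\theta|^2) \ud s \mid \alpha(t)=i \big)}.
\]
This is the formula of \citet{donnelly}. By Theorem \ref{THMenv}, $H(t,i)$ is the mean of $\mu_{t,i}$ after normalization.

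We begin with the upper end of the support. Define
\[
r_* := \min_i r_i, \qquad \rho_i := r_i - r_*, \qquad I_0 := \{i : \rho_i=0\}, \qquad \beta(t) := e^{-r_*(T-t)}.
\]
Let $n(i)$ be the least number of jumps which take the chain from $i$ into $I_0$. Define positive smooth functions on $[0,T]$ recursively by
\[
a_i(t) :=
\begin{cases}
\E \big( e^{-\int_t^T |\theta|^2 \ud s}\, \one_{\{\alpha(s) \in I_0 \text{ on } [t,T]\}} \mid \alpha(t)=i \big), & i \in I_0, \\[4pt]
\dfrac{1}{(n(i)+2)\rho_i} \displaystyle\sum_{j:\, n(j)=n(i)-1} g_{ij}a_j(t), & i \notin I_0.
\end{cases}
\]

\begin{thm} \label{THMboundary}
Let $t<T$. Then $V(t,x,i)>0$ if and only if $x<\beta(t)$, and
\begin{equation} \label{boundary}
V(t,x,i) \sim a_i(t) \big( 1 - x/\beta(t) \big)^{n(i)+2} \qquad \text{as } x \uparrow \beta(t).
\end{equation}
Consequently, with $n := n(i_0)$ and $w_0 := x_0e^{r_*T}$, as $\gamma \to \infty$,
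\[
\MMV = w_0 - \frac{1}{2\gamma} + (1+o(1))\, \frac{n+1}{n+2} \left( \frac{2w_0^{\,n}}{(n+2)a_{i_0}(0)\gamma} \right)^{1/(n+1)}.
\]
\end{thm}

\begin{proof}
The deficit $y := 1 - X/\beta$ satisfies
\[
\mathrm{d}y = -\rho_{\alpha}(1-y)\ud t - \beta^{-1}u^\top(\theta \ud t + \mathrm{d}W),
\]
and the loss is $(y(T)^+)^2$. Holding cash preserves $y \le 0$, so $V=0$ for $x \ge \beta(t)$.

\emph{Lower bound.} Fix $\vartheta,\delta \in (0,1)$. Let $F_n(y) := (y^+)^{n+2}$ for $y \le \delta$, continued for $y>\delta$ by its second-order Taylor polynomial at $\delta$. For $n \ge 1$ and $y>0$,
\[
F_n' \le (n+2)F_{n-1}, \qquad F_n + (F_n')^2/F_n'' \le C\delta F_{n-1},
\]
where, by scaling, $C$ does not depend on $\delta$. Put $w(t,y,i) := \vartheta^{n(i)}a_i(t)F_{n(i)}(y)$. While $y>0$, the drift of $w$ under any portfolio is at least
\[
w_t - \rho_i(1-y)w_y - |\theta_i|^2\frac{w_y^2}{2w_{yy}} + \sum_j g_{ij}w(t,y,j).
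\]
For $i \in I_0$ this is non-negative, because $a_i' - |\theta_i|^2a_i + \sum_{j \in I_0}g_{ij}a_j = 0$. For $n = n(i) \ge 1$ it is at least
\[
\big( \vartheta^{n-1}(1-\vartheta)(n+2)\rho_ia_i - C\delta \big) F_{n-1},
\]
which is non-negative for small $\delta$. For small $\delta$ we also have $w(T,y,i) \le (y^+)^2$. It\^o's formula, stopped when $y$ reaches zero, gives $V \ge w$. Letting $y \downarrow 0$ and then $\vartheta \uparrow 1$ yields the lower bound in \eqref{boundary}. It also follows that $V>0$ for $x<\beta(t)$.

\emph{Upper bound.} Let $\bar w(t,y,i)$ be the expected loss under the feedback $u = \beta\theta_iy^+\one_{\{i \in I_0\}}$. Then $\bar w \le C(y^+)^2$. Suppose that $i \notin I_0$ and $0<y \le c_0(T-t)$, with $c_0$ small. In the absence of a jump, the deficit falls to zero by time $t+Cy \le (t+T)/2$, and it passes the level $z$ at some time $s(z)$. Conditioning on the first jump,
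\begin{equation} \label{renewal}
\bar w(t,y,i) \le \int_0^y \sum_{j \neq i} g_{ij}\, \bar w(s(z),z,j)\, \frac{\mathrm{d}z}{\rho_i(1-z)}.
\end{equation}
In particular $\bar w \le Cy^3$ in this range. Hence $\bar w(t,y,i) \le Cy^{5/2}(T-t)^{-1/2}$ for all $y>0$ and $i \notin I_0$.

Now start in $i \in I_0$. Until the chain leaves $I_0$, the deficit is $y$ times the stochastic exponential of $-\int\theta^\top(\theta\ud s + \mathrm{d}W)$. The exit time is independent of $W$ and has a bounded density. Therefore $\bar w(t,y,i) = a_i(t)y^2 + O(y^{5/2})$, uniformly in $t$.

If $g_{ij}>0$ then $n(j) \ge n(i)-1$. Induction on $l$ in \eqref{renewal} thus gives $\bar w(t,y,i) = O(y^{2+\min(l,n(i))})$, locally uniformly in $t<T$. So only the terms with $n(j) = n(i)-1$ contribute to \eqref{renewal} at the leading order. Induction on $n(i)$ now gives $\bar w(t,y,i) \le (a_i(t)+o(1))y^{n(i)+2}$, again locally uniformly. This proves \eqref{boundary}.

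Finally, $\hat c \downarrow w_0$ as $\gamma \to \infty$ by Theorem \ref{THMmmv}(a). For $c = w_0+s$ we have $c^2v(x_0/c) \sim a_{i_0}(0)w_0^{-n}s^{n+2}$ as $s \downarrow 0$. Maximizing over $s$ in \eqref{reduction} gives the last statement.
\end{proof}

The optimal feedback keeps the form of the quadratic one. The mean of $\mu_{t,i}$ is replaced by the mean of the part of $\mu_{t,i}$ which lies above the current wealth,
\[
H^+(t,x,i) := \frac{\int_{(x,\infty)} z\, \mu_{t,i}(\mathrm{d}z)}{\mu_{t,i}((x,\infty))}, \qquad x<\beta(t).
\]

\begin{thm} \label{THMfeedback}
The function $P$ is continuous, is convex in $x$ with at most linear growth, vanishes for $x \ge \beta(t)$, and equals $(1-x)^+$ at $t=T$. On $\{t<T,\ x<\beta(t)\}$ it is positive and infinitely differentiable, and it solves
\begin{equation} \label{pde}
P_t + \frac12 |\theta_i|^2 \frac{P^2}{P_x^2} P_{xx} + r_ixP_x + (r_i - |\theta_i|^2)P + \sum_j g_{ij}P(t,x,j) = 0.
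\end{equation}
It is the only function with these properties. Until wealth reaches $\beta$, every optimal portfolio for the shortfall problem is given by
\begin{equation} \label{optimal}
u(t) = \theta(t) \big( H^+(t,X(t),\alpha(t-)) - X(t) \big).
\end{equation}
After that time it is optimal to hold cash.
\end{thm}

\begin{proof}
\emph{Continuity.} By time homogeneity it is enough to compare two horizons $T<T'$. A portfolio for $T$ can be extended by cash, which moves the terminal wealth by $O(T'-T)$ in $L^2$. Conversely, let $X$ be the optimal wealth for $T'$ from Lemma \ref{LEMbasic}(b). Then $\|\E_TX(T') - X(T)\| \le C\sqrt{T'-T}$ by \eqref{apriori}, and Jensen's inequality bounds the value at $T$ by the value at $T'$ plus $C\sqrt{T'-T}$. These estimates are locally uniform in $x$, so $V$ is continuous. As $V$ is convex and differentiable in $x$, $P$ is continuous too.

By Theorems \ref{THMenv} and \ref{THMboundary}, $P$ is convex in $x$ and is positive exactly for $x<\beta(t)$. Its one-sided slopes there lie between $-C$ and $-P/(\beta-x)$. It therefore has an inverse $J(t,\cdot,i) : (0,\infty) \to (-\infty,\beta(t))$, which is jointly continuous and is locally Lipschitz in its second argument, uniformly in $t$.

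\emph{The adjoint process.} Let $X$ be optimal from $(t,x,i)$, with adjoint process $p$. Fix $s \ge t$ and a rational $x'$. Using the noise after time $s$, construct an optimal pair $(X',p')$ from $(s,x',\alpha(s))$. By the Markov property, $p'$ satisfies \eqref{adjoint} on $[s,T]$ and $p'(s) = P(s,x',\alpha(s))$. The martingale $(p-p')(X-X')$ has a non-positive terminal value, so
\[
\big( p(s) - P(s,x',\alpha(s)) \big) \big( X(s)-x' \big) \le 0.
\]
Letting $x'$ approach $X(s)$ from both sides gives $p(s) = P(s,X(s),\alpha(s))$. In particular, $\eta_{ij}(s) = P(s,X(s),j) - P(s,X(s),i)$.

\emph{Regularity.} Before the first jump of the chain, and while $p>0$, we now have $X(s) = J(s,p(s),i)$ and
\begin{equation} \label{psde}
\mathrm{d}p = -\chi(s,p)\ud s - p\,\theta_i^\top \ud W, \qquad \chi(s,p) := r_ip + \sum_j g_{ij}P(s,J(s,p,i),j).
\end{equation}
The function $\chi$ is continuous and is locally Lipschitz in $p$. Let $\tilde p$ be the strong solution of \eqref{psde}, stopped on leaving a compact rectangle in $[0,T) \times (0,\infty)$. Up to the first jump, the portfolio agrees with a process $\tilde u$ which is previsible for the filtration of $W$. The event that no jump occurs is independent of $W$ and has positive probability. Hence, almost surely, $J(s,\tilde p(s),i)$ solves \eqref{wealth} in regime $i$ with the portfolio $\tilde u$.

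It follows that $e^{-r_is}J(s,\tilde p(s),i)$, stopped at the exit time, is a bounded martingale under the measure which makes $W(s)+\theta_is$ a Brownian motion. So on the rectangle, $J$ is given by the Feynman--Kac formula for the linear, uniformly parabolic equation
\begin{equation} \label{Jpde}
J_t + \tfrac12|\theta_i|^2p^2J_{pp} + (|\theta_i|^2p - \chi)J_p - r_iJ = 0,
\end{equation}
with its own continuous boundary values. This Dirichlet problem has a solution which is continuous up to the boundary and lies in the Sobolev space $W^{1,2}_{l,\mathrm{loc}}$ for all finite $l$ \citep[Chapter IV]{lsu}. By It\^o's formula for such functions \citep[Section 2.10]{krylov}, the solution is $J$. Thus $J$ and $J_p$ are locally H\"older continuous.

Since $J_p \le -1/C$, the functions $P$ and $\chi$ inherit the parabolic H\"older regularity of the functions $J(\cdot,\cdot,j)$, $j \in I$. The interior Schauder estimates for \eqref{Jpde} then give two more derivatives of $J$. By induction, $J$ and $P$ are smooth. Rewriting \eqref{Jpde} for the inverse function gives \eqref{pde}. It\^o's formula gives $q = P_xu$, and the maximum condition gives $u = -\theta P/P_x$. This is \eqref{optimal}, because $P(t,x,i) = \int(z-x)^+\mu_{t,i}(\mathrm{d}z)$.

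\emph{Uniqueness.} Let $\tilde P$ have the listed properties. Convexity gives $0<-\tilde P/\tilde P_x \le \beta-x$ for $x<\beta$. So the feedback $-\theta\tilde P/\tilde P_x$, followed by cash once $\beta$ is reached, defines a portfolio in $\cA$. By It\^o's formula, localization and the growth bound, $\tilde P(s,X(s),\alpha(s))$ is an adjoint process with terminal value $(1-X(T))^+$. Lemma \ref{LEMbasic} shows that the portfolio is optimal and that $\tilde P=P$.
\end{proof}

The last result shows that the classical portfolio is never optimal for the monotone problem. It also shows that no power series expansion in the interest rate spread can detect the difference in value.

\begin{thm} \label{THMgap}
\begin{enumerate}
\item[(a)] For $t<T$, the support of $\mu_{t,i}$ is unbounded below. For all $x_0>0$ and $\gamma>0$ we have $\MMV>\MV$, and the mean-variance optimal portfolio is not optimal for the monotone problem.
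\item[(b)] Replace $r_i$ by $r_* + \kappa\rho_i$ and keep all other data fixed. Then, as $\kappa \downarrow 0$,
\[
\log(\MMV - \MV) \sim -\frac{(\log\kappa)^2}{2T\max_i|\theta_i|^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We use the rates $r_*+\kappa\rho_i$ with $\kappa \in (0,1]$. Constants do not depend on $\kappa$, nor on $x$ in a bounded set. Let $X$ be the optimal quadratic wealth from $x$. Put $R := R^1$ and $S(t) := H(t,\alpha(t)) - X(t)$, so that $S(T) = S^1_x$. By It\^o's formula,
\begin{equation} \label{Sformula}
S = R\,(S(0)+K), \qquad K(t) := \int_{(0,t]} \frac{\mathrm{d}L}{R}, \qquad \mathrm{d}L := \mathrm{d}H(t,\alpha(t)) - rH \ud t.
\end{equation}
Here $\log R + \int\theta^\top\mathrm{d}W$ is bounded. The function $H$ is smooth in $(t,\kappa)$, equals $\beta$ when $\kappa=0$, and has $H(T,i)=1$ and $H_t(T,i) = r_*+\kappa\rho_i$. Hence, with $\nu$ counting the jumps of the chain,
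\begin{equation} \label{Hexp}
H(t,i) = \beta(t) - \kappa\rho_i(T-t) + O(\kappa(T-t)^2), \qquad |\mathrm{d}L| \le C_1\kappa(\mathrm{d}t + \mathrm{d}\nu).
\end{equation}

\emph{Lower bound for $\Delta$.} Choose a regime $l$ which maximizes $|\theta_l|$. Choose also $i \in I_0$ and $j \notin I_0$ with $g_{ij}>0$. For a small fixed $h>0$, \eqref{Hexp} gives a constant $c_2>0$ with $H(t,j) - H(t,i) \le -2c_2\kappa$ on $[T-2h,T-h]$. Let $\tau$ be the first jump time after $T-3h$. With positive probability the chain does all of the following: it stays in $l$ on $[h,T-4h]$, it jumps from $i$ to $j$ at $\tau \in [T-2h,T-h]$, and it makes at most $2D$ jumps up to $\tau$. Condition on such a path.

Let $h'<h$. Let $\omega$ be the continuous path from $0$ which falls linearly by $\log(1/\kappa)$ on $[h,T-4h]$, falls linearly by $1/h'$ on $[\tau-h',\tau]$, and is otherwise constant. Consider the event that $-\int\theta^\top\mathrm{d}W$ stays within distance $1$ of $\omega$ up to time $\tau$. By the Cameron--Martin formula and the symmetry of the tube, its conditional probability is at least
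\begin{equation} \label{tube}
c_0\exp \Big( -\frac{(\log\kappa)^2}{2|\theta_l|^2(T-5h)} \Big),
\end{equation}
where $c_0$ depends on $h$ and $h'$. On this event, $R(\tau) \le C\kappa e^{-1/h'}$. Moreover, $R(\tau)/R(s)$ is at most $C$ for $s \le \tau$, and at most $Ce^{-1/h'}$ for $s \le \tau-h'$. By \eqref{Sformula} and \eqref{Hexp},
\[
S(\tau-) \le C\kappa(e^{-1/h'} + h') \le c_2\kappa
\]
for a small fixed $h'$. Hence $S(\tau) \le -c_2\kappa$. Since $\phi^1S$ is an adjoint process, this implies $\E_\tau(S(T)^-)^2 \ge c_0\kappa^2$. Therefore $\Delta(x) \ge \E(S(T)^-)^2$ is at least a constant multiple of $\kappa^2$ times \eqref{tube}.

\emph{Proof of (a).} Taking $\kappa=1$, we get $\Delta(x)>0$ for every $x$. So $\underline z=-\infty$, and the same holds from any starting time $t<T$ and any regime. Theorem \ref{THMmmv}(b) gives $\MMV>\MV$.

Suppose that the classical portfolio $\theta(c_1H-X)$ were also optimal for the monotone problem. We have $x_0<\hat c\beta(0)$. By \eqref{optimal} and right-continuity,
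\begin{equation} \label{same}
c_1H(t,\alpha(t)) = \hat c\,H^+(t,X(t)/\hat c,\alpha(t))
\end{equation}
until $X$ reaches $\hat c\beta$. As $H^+>H$ and $H^+(t,x,i)>x$, setting $t=0$ gives $c_1>\hat c$ and $c_1H(0,i_0)>x_0$. Fix a small $t>0$ and apply \eqref{Sformula} to $X/c_1$. Consider the paths without jumps on which $R$ does not fall far below $1$ and $R(t)$ is large. They show that, with positive probability, $X$ stays below $\hat c\beta$ on $[0,t]$ and $X(t)$ lies below any given level. Since $H^+ \to H$ as $x \to -\infty$, \eqref{same} forces $c_1=\hat c$. This is a contradiction.

\emph{Upper bound for $\Delta$.} Suppose that $S(0) \ge s_0>0$. Let $\tau$ now be the first time at which
\[
C_1\kappa\,(T+1+\nu(t)) \sup_{s \le t} R(s)^{-1} \ge s_0,
\]
or $T$ if there is none. Then $|K(\tau)| \le s_0$, so $Y := R(T)(S(0)+K(\tau))$ is non-negative. The processes $\phi^1R$ and $\phi^1S$ are both adjoint. So for each wealth process $X'$ from zero,
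\[
\E(YX'(T)) = \E \big( \phi^1(\tau)S(\tau)X'(\tau) \big) = 0.
\]
Thus $Y \in \cG^\perp$. The inequality $\ell_0(s) \ge 2ys-y^2$ for $y \ge 0$ gives $v(x) \ge 2\E(YS(T)) - \E Y^2$. Equivalently,
\[
\Delta(x) \le \|S(T)-Y\|^2 = \E \big( R(T)^2(K(T)-K(\tau))^2 \big).
\]
All moments of $R(T)\sup|K|$ are bounded. By H\"older's inequality, $\Delta(x) \le C_\delta\PP(\tau<T)^{1-\delta}$ for each $\delta \in (0,1)$.

The event $\{\tau<T\}$ requires either $\nu(T)>\kappa^{-\delta}$ or $\sup\int\theta^\top\mathrm{d}W \ge (1-\delta)\log(1/\kappa) - C$. The first has probability at most $C\exp(-\kappa^{-\delta})$. By the exponential martingale inequality, for small $\kappa$ the second has probability at most
\[
\exp \Big( -\frac{((1-\delta)\log(1/\kappa)-C)^2}{2T|\theta_l|^2} \Big).
\]

\emph{Proof of (b).} As $\kappa \downarrow 0$, the mass of $\mu$ has a positive limit, $H(0,i_0) \to \beta(0)$, and $\min_xv_1(x) = \|R(T)K(T)\|^2 \to 0$. So $\mu$ converges to a point mass at $\beta(0)$, together with its second moment. Hence $c_1$ and $\hat c$ have a common limit $c$ with $x_0/c<\beta(0)$. Both bounds for $\Delta$ therefore apply in \eqref{gapbounds}. Since $h$ and $\delta$ can be taken arbitrarily small, (b) follows.
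\end{proof}

\begin{rmk}
By Theorem \ref{THMgap}(a), $\mu$ has infinite support. So no finite set of weights suffices in \eqref{envelope}, and $v$ is not made of finitely many quadratic pieces. The theorem also shows that a mean-variance investor in this market always gains from being allowed to discard money. This is the free cash flow of \citet{cui}, here in a market with continuous prices.
\end{rmk}

\begin{rmk}
Over long horizons the difference is large. For $T \ge 1$, conditioning at time $T-1$ gives $\E(c-X(T))^2 \ge c^2e_*$, where $e_*>0$ is the least quadratic error in hedging the bond over one unit of time from any regime. Thus $\MV \le (1/e_*-1)/(2\gamma)$ for all $T \ge 1$ and all $x_0$. In contrast, the feedback $\theta(\beta-X)^+$ gives $v(x) \le e^{-\lambda T}$ for $x \ge 0$, where $\lambda := \min_i(|\theta_i|^2-2\rho_i)$. Hence $\MMV \ge (e^{\lambda T}-1)/(2\gamma)$, which grows exponentially when $\lambda>0$.
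\end{rmk}

\begin{rmk}
In the market of this section we can also require $u$ to lie in a closed convex cone $K_i$ in regime $i$. Let $\hat\theta_i$ be the projection of $\theta_i$ onto $K_i$, and assume that $\hat\theta_i \neq 0$. On $K_i$ we have $u^\top\theta_i \le u^\top\hat\theta_i$, with equality for non-negative multiples of $\hat\theta_i$. So constrained wealth is at most the wealth in the unconstrained market with risk prices $\hat\theta_i$. The optimal portfolio \eqref{optimal} for that market is a non-negative multiple of $\hat\theta_i$. By monotonicity, Theorems \ref{THMmmv}(a) and \ref{THMfeedback}, with $\hat\theta_i$ in place of $\theta_i$, solve the constrained monotone problem. We do not treat constraints under general random coefficients, nor jumps in prices.
\end{rmk}

\end{document}
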